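# A short proof of the stability criterion for pseudo metric subregularity in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For closed multifunctions between Asplund spaces, Zhang and Zhu characterized the stability of pseudo metric subregularity of order $p\ge 1$ under $C^{1,p}$ and $p$-bounded smooth perturbations by a limit critical set. We give a short proof of their theorem under the same hypotheses. The main point is that, by the uniform boundedness principle, a destabilizing perturbation can be chosen to depend on a single linear functional. It can then be built from disjoint bumps on the real line.

**Keywords** Pseudo metric subregularity · Limit critical set · Smooth perturbation · Uniform boundedness principle

**Mathematics Subject Classification** 49J53 · 90C31 · 90C48

## 1 Introduction

Metric subregularity bounds the distance to the solution set of an inclusion by its residual, and it underlies many error bounds and constraint qualifications. The following higher-order version goes back to Gfrerer [5]. Let $X,Y$ be Banach spaces, $F:X\rightrightarrows Y$, $(\bar x,\bar y)\in\operatorname{gph}(F)$ and $p\in[1,+\infty)$. One calls $F$ *pseudo metrically subregular of order $p$* at $(\bar x,\bar y)$ if, for some $\tau,\delta>0$,

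$$\tau\|x-\bar x\|^{p-1}d(x,F^{-1}(\bar y))\le d(\bar y,F(x))\quad\forall x\in B(\bar x,\delta).\tag{1.1}$$

For $p=1$ this is metric subregularity. Very small perturbations can destroy the property: the zero function on $\mathbb R$ has it at the origin, whereas $x\mapsto|x|^{p+1}$ does not. Zhang and Zhu [11] studied two forms of stability.

**Definition 1.1** Let $f:X\to Y$ range over the mappings that are continuously Fréchet differentiable near $\bar x$ and satisfy $f(\bar x)=0$. Pseudo metric subregularity of order $p$ of $F$ at $(\bar x,\bar y)$ is

(i) *stable under $C^{1,p}$ perturbation* if $F+f$ has this property whenever

$$\nabla f(\bar x)=0\quad\text{and}\quad\|\nabla f(x)\|=o(\|x-\bar x\|^{p-1})\ \text{ as }x\to\bar x;\tag{1.2}$$

(ii) *stable under $p$-bounded smooth perturbation* if there is $c>0$ such that $F+f$ has this property whenever $\|\nabla f(x)\|\le c\|x-\bar x\|^{p-1}$ for all $x$ near $\bar x$.

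Their main theorem [11, Theorem 3.2] concerns closed multifunctions between Asplund spaces. It says that each form of stability holds exactly when a certain limit critical set omits the origin. The case $p=1$ comes from Gfrerer [4, Theorem 3.2] and Gfrerer and Outrata [8, Theorem 2.8].

The hard step is to construct a destabilizing perturbation when the critical set contains the origin. The norm of $X$ need not be differentiable, so it cannot be used to make smooth bumps. The proof in [11], adapted from [4], builds its $k$th bump from a quadratic expression in $k$ norming functionals. It must then control the other bumps near the $k$th point, the variation of the $k$th bump there, and the differentiated series. The radius theorems for subregularity in [1,6] invoke Gfrerer's result for this step.

We replace this construction by a one-dimensional one (Lemma 3.2). The perturbation has the form $g(\langle a,\cdot\rangle)$, where $a$ is one functional and $g$ is a curve made of disjoint flat-topped bumps. At most one bump is nonzero at any point, and the perturbation is constant on the balls where it is tested. None of the three estimates above is then needed.

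Several ingredients have precedents. The idea of aiming at a value just outside the graph, in a direction given by a normal vector, is taken from [4,11]. Lipschitz perturbations have been built from functions of linear functionals in finite dimensions [1, proof of Theorem 3.2] and from disjoint bumps in Banach spaces [7]. Passing a smooth curve through a rapidly converging sequence is also a familiar device (cf. the curve lemmas in [9]). What appears to be new is the use of uniform boundedness to reduce the present problem to one variable in any Banach space. For the opposite implication we use a short form of the usual argument based on Ekeland's principle (cf. [4,5,11]).

Section 2 lists the standard tools, Section 3 proves the theorem, and Section 4 records two by-products.

## 2 Notations and preliminaries

We write $B_X$ and $S_X$ for the closed unit ball and the unit sphere of $X$, and $B(x,r)$ and $B[x,r]$ for open and closed balls. Products carry the sum norm and their duals the maximum norm. A product of two Asplund spaces is Asplund. A multifunction is *closed* if its graph is closed. The symbol $\partial$ denotes the subdifferential of convex analysis. In particular,

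$$\partial\|\cdot\|(y)=\{j\in S_{Y^*}\mid\langle j,y\rangle=\|y\|\}\quad\text{for }y\ne0.$$

The regular normal cone $\hat N(\Omega,z)$ at $z\in\Omega$ consists of all $z^*$ such that $\langle z^*,z'-z\rangle\le o(\|z'-z\|)$ as $z'\to z$ in $\Omega$. If $f$ is Fréchet differentiable at $x$, then

$$(x^*,-y^*)\in\hat N(\operatorname{gph}(F+f),(x,y))\ \Longrightarrow\ (x^*-\nabla f(x)^*y^*,-y^*)\in\hat N(\operatorname{gph}(F),(x,y-f(x))).\tag{2.1}$$

To see this, insert $z'=(u,v+f(u))$ with $(u,v)\in\operatorname{gph}(F)$ into the defining inequality and expand $f$ at $x$.

We use three classical results. The first is a special case of Fabian's fuzzy sum rule ([3]; see [10, Theorem 2.33]).

**Lemma 2.1** *Let $\Omega$ be a closed subset of an Asplund space $Z$, and let a convex Lipschitz function $\psi:Z\to\mathbb R$ attain its minimum over $\Omega$ at $z_1$. For every neighbourhood $U$ of $z_1$ and every $\sigma>0$, there are $z'\in U$ and $z\in\Omega\cap U$ with*
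$$0\in\partial\psi(z')+\hat N(\Omega,z)+\sigma B_{Z^*}.$$

**Lemma 2.2** (Ekeland [2]) *Let $\Omega$ be a closed subset of a Banach space, $\varphi:\Omega\to[0,+\infty)$ be continuous, $z_0\in\Omega$ and $\lambda>0$. Then some $z_1\in\Omega$ satisfies $\varphi(z_1)+\lambda\|z_1-z_0\|\le\varphi(z_0)$ and minimizes $\varphi+\lambda\|\cdot-z_1\|$ over $\Omega$.*

**Lemma 2.3** (Uniform boundedness principle) *If $\{e_k\}$ is an unbounded sequence in a normed space $X$, then $\sup_k\langle a,e_k\rangle=+\infty$ for some $a\in S_{X^*}$.*

## 3 Stability of pseudo metric subregularity under smooth perturbations

In this section $X$ and $Y$ are Asplund spaces and $p\in[1,+\infty)$.

The *limit critical set* $CrF(\bar x,\bar y,p)$ of [11] consists of all norm limits in $Y\times X^*$ of sequences $(v_k,u_k^*/t_k^{p-1})$, where $0<t_k\to0$ and

$$(u_k^*,-v_k^*)\in\hat N(\operatorname{gph}(F),(\bar x+t_ku_k,\bar y+t_k^pv_k))\quad\text{for some }(u_k,v_k^*)\in S_X\times S_{Y^*}.$$

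In the proofs we translate so that $(\bar x,\bar y)=(0,0)$. We abbreviate "pseudo metrically subregular of order $p$ at $(0,0)$" to "$p$-subregular".

Let $G:X\rightrightarrows Y$ satisfy $0\in G(0)$, and let $\varepsilon>0$. Call $x\ne0$ an *$\varepsilon$-critical point* of $G$ if there are $y\in G(x)$ and $(x^*,-y^*)\in\hat N(\operatorname{gph}(G),(x,y))$ with

$$\|y^*\|=1,\qquad\|y\|<\varepsilon\|x\|^p,\qquad\|x^*\|<\varepsilon\|x\|^{p-1}.\tag{3.1}$$

The substitution $(x,y)=(t_ku_k,t_k^pv_k)$ shows that $(0,0)\in CrG(0,0,p)$ if and only if, for every $\varepsilon>0$, $G$ has $\varepsilon$-critical points arbitrarily close to $0$.

We begin with the sufficient condition for $p$-subregularity.

**Lemma 3.1** *Suppose that $0\in G(0)$ and that $\Omega:=\operatorname{gph}(G)\cap(B[0,r]\times Y)$ is closed for some $r>0$. If $G$ is not $p$-subregular, then $(0,0)\in CrG(0,0,p)$.*

*Proof* Let $0<\tau<\min\{1/8,r/2\}$. Since (1.1) fails for $G$ with $\delta=\tau$, there is $(x_0,y_0)\in\Omega$ such that

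$$t:=\|x_0\|<\tau\quad\text{and}\quad\|y_0\|<\tau t^{p-1}\rho,\quad\text{where }\rho:=d(x_0,G^{-1}(0)).$$

Here $0<\rho\le t$. Put $\lambda:=2\tau t^{p-1}<1/4$. Lemma 2.2 gives a point $(x_1,y_1)\in\Omega$ that minimizes

$$\psi(x,y):=\|y\|+\lambda(\|x-x_1\|+\|y-y_1\|)$$

over $\Omega$ and satisfies

$$\|y_1\|+\lambda\|x_1-x_0\|\le\|y_0\|<\lambda\rho/2\le\tau t^p.$$

Thus $\|x_1-x_0\|<\rho/2\le t/2$. In particular $x_1\notin G^{-1}(0)$, so $y_1\neq0$. Hence $(x_1,y_1)$ lies in the open set

$$U:=\{(x,y)\mid t/2<\|x\|<2t,\ \ 0<\|y\|<\tau t^p\},$$

in which $\Omega$ coincides with $\operatorname{gph}(G)$.

At any $(x',y')\in U$, each subgradient of $\psi$ is within $\lambda$ of $(0,j)$ for some $j\in\partial\|\cdot\|(y')\subset S_{Y^*}$. Lemma 2.1 with $\sigma=\lambda$ therefore yields such a $j$, a point $(x,y)\in\operatorname{gph}(G)\cap U$ and $(x^*,-y^*)\in\hat N(\operatorname{gph}(G),(x,y))$ with

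$$\|x^*\|\le2\lambda\quad\text{and}\quad\|y^*-j\|\le2\lambda.\tag{3.2}$$

Then $\|y^*\|>1/2$. Since $t<2\|x\|$, we obtain

$$\frac{\|x^*\|}{\|y^*\|}<4\lambda\le2^{p+2}\tau\|x\|^{p-1}\quad\text{and}\quad\|y\|<2^p\tau\|x\|^p.$$

So $x$ is a $2^{p+2}\tau$-critical point with $\|x\|<2\tau$, and $\tau$ is arbitrarily small. □

The next lemma supplies the perturbation.

**Lemma 3.2** *Let $0\ne x_k\to0$ in $X$, and let $r_k>0$ and $w_k\in Y$ satisfy $r_k=o(\|x_k\|)$ and $\|w_k\|=o(\|x_k\|^p)$. Then there is a $C^1$ mapping $f:X\to Y$ with $f(0)=0$ that satisfies (1.2) at $\bar x=0$ and, for infinitely many $k$, equals $w_k$ throughout $B(x_k,r_k)$.*

*Proof* Put $b_k:=r_k+\|w_k\|^{1/p}$. Then $\|x_k/b_k\|\to\infty$. By Lemma 2.3 there is $a\in S_{X^*}$ such that, along a subsequence,

$$s_k:=\langle a,x_k\rangle>0\quad\text{and}\quad b_k/s_k\to0.$$

As $s_k\to0$, a further subsequence satisfies $r_k<s_k/4$ and $s_{k+1}<s_k/3$. The intervals $I_k:=[s_k/2,3s_k/2]$ are then disjoint and accumulate only at $0$.

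Fix a $C^\infty$ function $\theta:\mathbb R\to\mathbb R$ that equals $1$ on $[3/4,5/4]$ and vanishes outside $[1/2,3/2]$. Define

$$g(s):=\sum_k\theta(s/s_k)\,w_k\quad(s\in\mathbb R),\qquad f(x):=g(\langle a,x\rangle)\quad(x\in X).$$

If $x\in B(x_k,r_k)$, then $|\langle a,x\rangle-s_k|<s_k/4$, so $f(x)=w_k$.

The curve $g$ is smooth on $\mathbb R\setminus\{0\}$ and vanishes outside $\bigcup_kI_k$. On $I_k$ only the $k$th term contributes. With $M:=\max_u(|\theta(u)|+|u\theta'(u)|)$, this gives

$$\|g(s)\|+\|sg'(s)\|\le M\|w_k\|\le M(2b_k/s_k)^ps^p\quad\forall s\in I_k.\tag{3.3}$$

Hence $g(s)=o(|s|^p)$ and $g'(s)=o(|s|^{p-1})$ as $s\to0$. Since $p\ge1$, it follows that $g$ is $C^1$ on $\mathbb R$ with $g(0)=g'(0)=0$. Thus $f$ is $C^1$ and $f(0)=0$. Finally, (1.2) holds because $\|\nabla f(x)\|=\|g'(\langle a,x\rangle)\|$ and $|\langle a,x\rangle|\le\|x\|$. □

We can now prove the theorem of Zhang and Zhu.

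**Theorem 3.1** ([11, Theorem 3.2]) *Let $X,Y$ be Asplund spaces, $F:X\rightrightarrows Y$ be closed, $(\bar x,\bar y)\in\operatorname{gph}(F)$ and $p\in[1,+\infty)$. The following are equivalent:*

(i) *$(0,0)\notin CrF(\bar x,\bar y,p)$;*

(ii) *pseudo metric subregularity of order $p$ of $F$ at $(\bar x,\bar y)$ is stable under $p$-bounded smooth perturbation;*

(iii) *pseudo metric subregularity of order $p$ of $F$ at $(\bar x,\bar y)$ is stable under $C^{1,p}$ perturbation.*

*Proof* (i)⇒(ii). Choose $c>0$ such that $F$ has no $2c$-critical point near $0$. Let $f$ be $C^1$ near $0$, with $f(0)=0$ and $\|\nabla f(x)\|\le c\|x\|^{p-1}$ there. The mean value inequality gives $\|f(x)\|\le c\|x\|^p$ near $0$. By (2.1) and (3.1), any $c$-critical point of $F+f$ close enough to $0$ would be a $2c$-critical point of $F$. Therefore $(0,0)\notin Cr(F+f)(0,0,p)$.

Since $F$ is closed and $f$ is continuous near $0$, the set $\operatorname{gph}(F+f)\cap(B[0,r]\times Y)$ is closed for small $r$. By Lemma 3.1, $F+f$ is $p$-subregular.

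(ii)⇒(iii). For every $c>0$, condition (1.2) implies $\|\nabla f(x)\|\le c\|x\|^{p-1}$ near $0$.

(iii)⇒(i). Suppose that (i) fails. For each $k\ge4$, choose a $(1/k)$-critical point $x_k$ of $F$ with $t_k:=\|x_k\|<1/k$, and take $y_k,x_k^*,y_k^*$ as in (3.1). Put $\lambda_k:=t_k^{p-1}/k\le1/4$. Since $\|x_k^*\|<\lambda_k$, the definition of the regular normal cone gives $r_k\in(0,t_k/k)$ such that

$$\langle y_k^*,y_k-y\rangle\le\lambda_k(\|x-x_k\|+\|y-y_k\|)\le2\lambda_kr_k\tag{3.4}$$

for all $(x,y)\in\operatorname{gph}(F)\cap(B[x_k,r_k]\times B[y_k,r_k])$.

Choose $z_k\in S_Y$ with $\langle y_k^*,z_k\rangle>1/2$, and set $w_k:=y_k-4\lambda_kr_kz_k$. Then $\|w_k-y_k\|\le r_k$ and $\langle y_k^*,y_k-w_k\rangle>2\lambda_kr_k$. So (3.4) shows that

$$w_k\notin F(x)\quad\forall x\in B(x_k,r_k).\tag{3.5}$$

Moreover, $\|w_k\|\le(1/k+4/k^2)t_k^p$. Let $f$ be given by Lemma 3.2, and put $G:=F-f$. For infinitely many $k$ we have $f=w_k$ on $B(x_k,r_k)$, and then (3.5) gives $d(x_k,G^{-1}(0))\ge r_k$. For these $k$,

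$$d(0,G(x_k))\le\|y_k-w_k\|=\frac4k\,t_k^{p-1}r_k\le\frac4k\,\|x_k\|^{p-1}d(x_k,G^{-1}(0)).$$

Thus $G$ is not $p$-subregular. Since $-f$ is a $C^1$ mapping that vanishes at $0$ and satisfies (1.2), statement (iii) fails. □

**Remark 3.1** In Lemma 3.2 there may be no functional $a$ for which $\langle a,x_k\rangle$ is comparable to $\|x_k\|$ along a subsequence. This happens, for example, when the $x_k$ are mutually orthogonal in $\ell^2$. The construction only needs $\langle a,x_k\rangle$ to be much larger than the given quantity $b_k=o(\|x_k\|)$, and uniform boundedness provides exactly this. The proof of (iii)⇒(i) is valid for any multifunction between normed spaces.

## 4 Concluding remarks

The proofs give two further facts, neither of which is used above.

First, Lemma 3.1 also yields the sharper sufficient condition in [11, Theorem 3.1, (iii)⇒(iv)]. That condition considers only those critical sequences for which, in addition, $y\ne0$ and the ratios

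$$\frac{\langle y^*,y\rangle}{\|y^*\|\,\|y\|}\quad\text{and}\quad\frac{\|y\|}{d(0,G(x))}$$

tend to $1$. In the proof of Lemma 3.1, put $m:=\|y_1\|$ and replace $U$ by $U\cap B((x_1,y_1),\lambda m)$. Then

$$(1-3\lambda)m\le\|y'\|-\|y-y'\|\le\langle j,y\rangle\le\|y\|\le(1+\lambda)m.$$

The inequality $m\le\psi(x,v)$ for $v\in G(x)$ gives $(1-\lambda-\lambda^2)m\le(1+\lambda)\,d(0,G(x))$. Together with (3.2) and $d(0,G(x))\le\|y\|$, these bounds show that both ratios tend to $1$ as $\tau\to0$.

Second, the computation in (3.3) gives $g^{(n)}(s)=o(|s|^{p-n})$ as $s\to0$ for every $n\ge0$. If $p$ is an integer, the perturbation in Lemma 3.2 is therefore of class $C^p$, and its derivatives of orders $0,\dots,p$ vanish at the origin. For integer $p$, it is thus enough to test statement (iii) of Theorem 3.1 on $C^p$ perturbations that vanish at $\bar x$ together with their first $p$ derivatives and depend on one linear functional.
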